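# Persistency of excitation under algebraic differentiation on finite records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when filtering a finite record with algebraic differentiators preserves, for all data, the image of the Gramian in the continuous-time fundamental lemma. A single differentiator never does. A bank of differentiators whose transfer functions have no common zero does so on every record that exceeds the windows and a critical length, which is given by a multidimensional Euclidean algorithm. For integer Jacobi parameters this length is sharp: on every shorter record, some input that is persistently exciting of all orders is filtered to zero. As an application, we extend the local two-radii theorem of integral geometry to finitely many radii, with a bound that is sharp in odd dimensions.

## 1. Introduction

The fundamental lemma of Willems et al. [20] describes all trajectories of a controllable linear time-invariant system through one sufficiently exciting trajectory. In the continuous-time version [13], the description is the image of a Gramian formed from the data and their derivatives. Othmane, Schmitz, Worthmann and Flaßkamp [10] turn this Gramian into an image representation, and [11] treats several outputs. Since derivatives are not measured, [10] replaces them by the outputs of an algebraic differentiator [8], a convolution filter with a finite window. This step rests on [10, Lemma 7], according to which filtering preserves persistency of excitation and the image of the Gramian.

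That lemma assumes that convolution commutes with differentiation. For algebraic differentiators, this holds only while the window lies inside the record. On that part of the record, every differentiator annihilates signals that are persistently exciting of arbitrarily high order (Remark 3). We therefore ask which banks of differentiators preserve the image for all data, and how long the record has to be.

Two lines of earlier work are close. The local two-radii theorem of Smith [15] and Berenstein and Gay [3], completed by Volchkov [17], concerns two ball averages, and its threshold is the sum of the radii. Analogues for general convolution equations, again in terms of sums of two support lengths, are given in [18]. For moving averages, the annihilated signals are periodic and one arrives at the theorem of Fine and Wilf [6]. Its extensions to words with several periods [4, 5, 16] supply the subtractive algorithm and the shape of the formula used below. To our knowledge, the sharp length for three or more kernels was not known outside this periodic case.

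In this paper, we attach a gain to each differentiator and run the subtractive algorithm on windows and gains together. This yields a length $T^*$. If the transfer functions have no common zero, the image is preserved on all records longer than $T^*$ and the windows. If the Jacobi parameters are integers, as in [10], no record shorter than $T^*$ has this property (Theorem 10). The annihilated signals are no longer periodic, and the main idea is to apply the Fine–Wilf argument to their analytic singularities. We also show that sharpness can fail for non-integer parameters, and we deduce a local theorem for any finite number of radii (Theorem 15).

Section 2 states the problem and Section 3 derives the critical length. Section 4 contains examples and the application to ball averages. Section 5 concludes. Auxiliary results are proved in Appendices A–C.

**Notation.** We write $\partial=\mathrm d/\mathrm dt$ and $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}\,\mathrm dt$. The Dirac measure at $t$ is $\delta_t$, and $\operatorname{col}$ stacks vectors. Signals are real-valued and are extended by zero in convolutions. The Sobolev space of order $l$ is $H^l$.

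## 2. Setting and problem description

We recall the data Gramian and introduce its filtered counterpart.

### 2.1. Data Gramians

Consider a controllable and observable system
$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1}$$
on $(0,T)$ with $n$ states and $m$ inputs. For a vector-valued signal $w\in H^{L-1}(0,T)$, put
$$W=\operatorname{col}(w,\dot w,\dots,w^{(L-1)}),\qquad \Gamma_L(w)=\int_0^T WW^\top\,\mathrm dt .$$
An input $u$ is *persistently exciting of order $L$* if $\Gamma_L(u)$ is positive definite.

Let $w=\operatorname{col}(u,y)$ be a trajectory of (1), let $L$ exceed the lag, and let $u$ be persistently exciting of order $L+n$. By [13], $\Gamma_L(w)$ has rank $Lm+n$, and its image determines all trajectories of class $H^{L-1}$. Any matrix with the same image serves equally well.

### 2.2. Banks of algebraic differentiators

The kernel of an algebraic differentiator with window $h>0$ has the form
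$$g(t)=t^\alpha(h-t)^\beta P(t)\quad\text{on }(0,h),\qquad g=0\quad\text{elsewhere}, \tag{2}$$
with $\alpha,\beta>-1$ and a real polynomial $P\neq0$; see [10, Appendix A]. We admit all such kernels. After increasing the exponents by integers, we may assume $P(0)P(h)\ne0$. The kernel is called *polynomial* if $\alpha$ and $\beta$ are integers.

A *bank* consists of kernels $g_1,\dots,g_k$ with windows $h_1,\dots,h_k$. **Throughout, $T>\max_i h_i$.** The filtered Gramian is
$$\widetilde\Gamma_L(w)=\sum_{i=1}^k\int_{h_i}^T(g_i*W)(g_i*W)^\top\,\mathrm dt .$$
On $(h_i,T)$ we have $g_i*w^{(l)}=(g_i*w)^{(l)}$. If both exponents exceed $l-1$, this equals $g_i^{(l)}*w$, so no derivative of the data is needed. The transient $(0,h_i)$ has to be omitted: for $w\equiv1$ we have $(g_i*w)'=g_i$ there, whereas $g_i*\dot w=0$.

**Definition 1.** A signal $f\in L^2(0,T)$ is *blind* if $g_i*f=0$ on $(h_i,T)$ for all $i$. The bank is *faithful* on $(0,T)$ if only $f=0$ is blind.

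**Lemma 2.** *Let $L\ge1$. The bank is faithful if and only if $\operatorname{im}\widetilde\Gamma_L(w)=\operatorname{im}\Gamma_L(w)$ for all $w\in H^{L-1}(0,T)$. If it is not faithful, some scalar signal that is persistently exciting of order $L$ has a singular filtered Gramian.*

*Proof.* A vector $c$ lies in $\ker\Gamma_L(w)$ exactly when $c^\top W=0$, and in $\ker\widetilde\Gamma_L(w)$ exactly when $c^\top W$ is blind. For a faithful bank the kernels agree, and by symmetry so do the images.

Conversely, let $f\ne0$ be blind and solve $u^{(L-1)}=f$ with zero initial values. Then $\widetilde\Gamma_L(u)$ is singular. A nonzero vector in $\ker\Gamma_L(u)$ would give a homogeneous differential equation of order at most $L-1$ for $u$, forcing $u=0$. ∎

We use two elementary observations. First, blind signals restrict to blind signals on subintervals, so faithfulness persists when $T$ increases. Second, a nonzero blind signal can be mollified. For every $T'<T$ close enough to $T$, this gives a function in $C_c^\infty(\mathbb R)$ that is nonzero and blind on $(0,T')$.

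**Assumption 1.** The entire functions $\hat g_1,\dots,\hat g_k$ have no common zero in $\mathbb C$.

**Remark 3.** Assumption 1 is necessary for faithfulness, because a common zero $\omega$ makes $\operatorname{Re}e^{\mathrm i\omega t}$ blind. It always fails for $k=1$. Indeed, if $\hat g$ had finitely many zeros, Hadamard's theorem would make it a polynomial times an exponential, which cannot tend to zero at both ends of the real axis. Sums of the blind exponentials are persistently exciting of arbitrarily high order.

## 3. The critical record length

We first define the critical length and then treat short and long records separately.

### 3.1. Gains and the subtractive algorithm

The function (2) continues holomorphically from $(0,h)$ to the lower half-plane. Cauchy's theorem on the half-strip below $(0,h)$ gives, for $\operatorname{Re}\omega>0$,
$$\hat g(\omega)=a(\omega)-b(\omega)e^{-\mathrm i\omega h}, \tag{3}$$
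where
$$a(\omega)=-\mathrm i\int_0^\infty g(-\mathrm i\tau)e^{-\omega\tau}\,\mathrm d\tau,\qquad b(\omega)=-\mathrm i\int_0^\infty g(h-\mathrm i\tau)e^{-\omega\tau}\,\mathrm d\tau .$$
Neither function vanishes identically. We call $\rho=b/a$ the *gain* of $g$.

For a polynomial kernel, put $s=\mathrm i\omega$. Then $a=\sum_l g^{(l)}(0)s^{-l-1}$ and $b=\sum_l g^{(l)}(h)s^{-l-1}$, with one-sided derivatives. For an integer $\kappa>\deg g$, the functions $\tilde a=s^\kappa a$ and $\tilde b=s^\kappa b$ are real polynomials in $s$, and
$$\partial^\kappa g=\tilde a(\partial)\delta_0-\tilde b(\partial)\delta_h,\qquad \rho=\tilde b/\tilde a\in\mathbb R(s). \tag{4}$$

The next lemma, proved in Appendix A, provides a substitute for $\mathbb R(s)$ in the general case.

**Lemma 4.** *There is a field $\mathbb K$ of meromorphic functions on $\operatorname{Re}\omega>0$ that contains the rational functions and the functions $a,b$ of every kernel (2). Every nonzero $\sigma\in\mathbb K$ satisfies $\sigma(\omega)=c\,\omega^\gamma(1+o(1))$ as $|\omega|\to\infty$ in this half-plane, with $c\ne0$ and $\gamma\in\mathbb R$.*

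A *weighted delay* is a function $\zeta=\rho\,e^{-\mathrm i\omega h}$ with $\rho\in\mathbb K\setminus\{0\}$ and $h\in\mathbb R$. By Lemma 4, its gain $\rho(\zeta)$ and its length $h(\zeta)$ are unique. Weighted delays form an abelian group under multiplication. By (3),
$$\hat g_i=a_i(1-\xi_i),\qquad \xi_i=\rho_i\,e^{-\mathrm i\omega h_i}.$$

Start with the set $X_0=\{\xi_1,\dots,\xi_k\}$. Given $X_j$, choose $\eta_j\in X_j$ of least length, denote that length by $\mu_j$, and put
$$X_{j+1}=\{\eta_j\}\cup\{\zeta/\eta_j:\ \zeta\in X_j,\ \zeta\neq\eta_j\}. \tag{5}$$
The *critical length* of the bank is
$$T^*=\sup_{j\ge0}\ (\mu_0+\dots+\mu_{j-1}+2\mu_j). \tag{6}$$

All sets $X_j$ generate the same group $\Lambda$, consist of elements of nonnegative length, and do not contain $1$. If there is more than one choice for $\eta_j$, all later minima are zero. Hence $T^*$ does not depend on the choices. We write
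$$T_j=T-\mu_0-\dots-\mu_{j-1}.$$

**Lemma 5.** *Under Assumption 1, every $X_j$ has at least two elements, and $T^*<\infty$.*

*Proof.* Suppose $X_j=\{\eta\}$ with $\eta=\rho\,e^{-\mathrm i\omega h}$. Then $h>0$ and every $\xi_i$ is a power of $\eta$. For large integers $l$, Lemma 4 gives a branch of $\log\rho$ of size $O(\log l)$ on the disc $|\omega-2\pi l/h|\le\sqrt l$. By Rouché's theorem, the equation $h\omega=2\pi l-\mathrm i\log\rho(\omega)$ has a solution there. At this point $\eta=1$, so all $\hat g_i$ vanish, a contradiction.

Consequently, step (5) lowers the sum of the lengths by at least $\mu_j$. Thus $\sum_j\mu_j\le\sum_ih_i$. ∎

### 3.2. Short records

For polynomial kernels, running the algorithm backwards produces blind signals.

**Proposition 6.** *Let all kernels be polynomial and $T<T^*$. For every $m\ge1$ there is a smooth input $u:[0,T]\to\mathbb R^m$ that is persistently exciting of every order and whose components are blind.*

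*Proof.* Let $J$ be the first index with $T_J<2\mu_J$. For $j<J$ we have $T_{j+1}\ge\mu_j$ and $T_{j+1}\ge T_j/2>0$. For $j=J,\dots,0$, we construct a finitely supported function $c:[0,T_j]\to\mathbb R(s)$ with
$$c_t=\rho(\zeta)\,c_{t-h(\zeta)}\qquad\text{for all }\zeta\in X_j\text{ and }h(\zeta)\le t\le T_j. \tag{7}$$

For $j=J$, take the value $1$ at $t_0=T_J/2$ and $0$ elsewhere. All lengths in $X_J$ exceed $t_0$, so both sides of (7) vanish.

Given $c$ on $[0,T_{j+1}]$, define $c_t=\rho(\eta_j)c_{t-\mu_j}$ for $T_{j+1}<t\le T_j$. Since $\eta_j\in X_{j+1}$, relation (7) now holds for $\eta_j$ on $[0,T_j]$. For any other $\zeta\in X_j$ and $h(\zeta)\le t\le T_j$,
$$c_t=\rho(\eta_j)\,c_{t-\mu_j}=\rho(\eta_j)\rho(\zeta/\eta_j)\,c_{t-h(\zeta)} .$$
This completes the construction.

Multiply $c$ by a common denominator, extend it by zero outside $[0,T]$, and put $v=\partial^\kappa\sum_t c_t(\partial)\delta_t$ with $\kappa>\max_i\deg g_i$. By (4),
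$$g_i*v=\sum_t(\tilde a_ic_t-\tilde b_ic_{t-h_i})(\partial)\,\delta_t .$$
By (7), the finite support of this distribution misses $[h_i,T]$.

Choose nonzero $\phi_1,\dots,\phi_m\in C_c^\infty(-\varepsilon,\varepsilon)$ with disjoint supports and set $u_l=v*\phi_l$. For small $\varepsilon$, every $u_l$ is blind, and on $(t_0-\varepsilon,t_0+\varepsilon)\subset(0,T)$ it equals $\partial^\kappa c_{t_0}(\partial)\phi_l(\cdot-t_0)$.

Suppose $\sum_lp_l(\partial)u_l=0$ on $(0,T)$ for polynomials $p_l$. Disjointness of the supports gives $(s^\kappa c_{t_0}p_l)(\partial)\phi_l=0$ for each $l$. A nonzero test function solves no nontrivial homogeneous equation with constant coefficients, so $p_l=0$. ∎

### 3.3. Long records

For general kernels there is no identity like (4). It survives, however, modulo analytic functions.

Let $\varphi$ be continuous and polynomially bounded on some half-line $[R,\infty)$. We call $\varphi$ *regular at* $t\in\mathbb R$ if
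$$\Phi(z)=\int_R^\infty\varphi(\omega)e^{\mathrm i\omega z}\,\mathrm d\omega,\qquad\operatorname{Im}z>0, \tag{8}$$
continues holomorphically to a neighbourhood of $t$. This does not depend on $R$ and is preserved under sums. The following facts are one-dimensional forms of standard results in analytic microlocal analysis. Appendix A gives direct proofs.

**Lemma 7.**

*(a) If $\varphi$ is regular at $t$ and $\zeta$ is a weighted delay, then $\zeta\varphi$ is regular at $t+h(\zeta)$.*

*(b) Let $v\in C_c^\infty(\mathbb R)$ be real-valued. If $v$ vanishes near $t$, then $\hat v$ is regular at $t$. If $\hat v$ is regular at $t$, then $v$ is real-analytic near $t$.*

Fix $\varphi$. We write $t\xrightarrow{\zeta}t'$, and speak of a *link*, if $t'=t-h(\zeta)$ and $(1-\zeta)\varphi$ is regular at $t$. Lemma 7(a) and the identities
$$1-\zeta^{-1}=-\zeta^{-1}(1-\zeta),\qquad 1-\zeta\zeta'=(1-\zeta)+\zeta(1-\zeta')$$
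show that links can be reversed and composed, with their labels inverted and multiplied.

We call $\zeta$ a *period* on an open interval $I$ if $t\xrightarrow{\zeta}t-h(\zeta)$ whenever both points lie in $I$. All integer powers of a period are periods. The interval is *saturated* if every element of $\Lambda$ is a period on it.

Saturation spreads according to the following rule.

**(E)** *Let $I\subset I'$ with $I$ saturated. If some $\eta\in\Lambda$ with $0<h(\eta)<|I|$ is a period on $I'$, then $I'$ is saturated.*

Indeed, let $\zeta\in\Lambda$ and let $t$ and $t'=t-h(\zeta)$ lie in $I'$. Choose integers $l,l'$ such that $t-lh(\eta)$ and $t'-l'h(\eta)$ lie in $I$. Then compose the links labelled $\eta^l$, $\zeta\eta^{l'-l}$ and $\eta^{-l'}$.

**Lemma 8.** *Let $T>T^*$. If $\xi_1,\dots,\xi_k$ are periods on $(0,T)$, then $(0,T)$ is saturated.*

*Proof.* Put $\varepsilon=T-\max\{T^*,h_1,\dots,h_k\}>0$ and $I_j=(0,T_j)$. By (6), $T_j\ge2\mu_j+\varepsilon$ for all $j$.

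We show by induction that every $\zeta\in X_j$ is a period on $I_j$ and satisfies $h(\zeta)\le T_j-\varepsilon$. This holds for $j=0$. In the induction step, $\eta_j$ remains a period on $I_{j+1}$, and $\mu_j\le T_{j+1}-\varepsilon$. For $\zeta\in X_j\setminus\{\eta_j\}$ we have $h(\zeta/\eta_j)\le T_{j+1}-\varepsilon$. If $h(\zeta)-\mu_j<t<T_{j+1}$, then
$$t\xrightarrow{\eta_j^{-1}}t+\mu_j\xrightarrow{\zeta}t+\mu_j-h(\zeta),$$
because all three points lie in $I_j$. So $\zeta/\eta_j$ is a period on $I_{j+1}$.

Since $\sum_j\mu_j\le T^*$, there is a first index $J$ with $\mu_J<\varepsilon$. Write $\eta=\eta_J$. We claim that $I_J$ is saturated.

*Case $\mu_J=0$.* Then $1-\eta$ is a nonzero element of $\mathbb K$, and $(1-\eta)\varphi$ is regular on $I_J$. By Lemma 7(a), $\varphi$ is regular on $I_J$, and hence every weighted delay is a period there.

*Case $\mu_J>0$.* Let $\Lambda'$ be the set of all $\zeta\in\Lambda$ such that $\zeta\eta^l$ is a period on $I_J$ for every integer $l$. It contains $1$ and is closed under inversion.

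It is also closed under products. Let $\zeta,\zeta'\in\Lambda'$, and let $t$ and $t-h(\zeta\zeta'\eta^l)$ lie in $I_J$. Choose $l'$ with $t-h(\zeta\eta^{l'})\in I_J$, and compose the links labelled $\zeta\eta^{l'}$ and $\zeta'\eta^{l-l'}$.

Finally, $\Lambda'$ contains every $\zeta\in X_J$. Let $t$ and $t-h(\zeta\eta^l)$ lie in $I_J$. The interval $(h(\zeta),T_J)$ is longer than $\mu_J$, so it contains a point $t-l'\mu_J$. Compose the links labelled $\eta^{l'}$, $\zeta$ and $\eta^{l-l'}$. Hence $\Lambda'=\Lambda$, which proves the claim.

For $j<J$ we have $0<\mu_j<T_{j+1}$. Rule (E), applied with $\eta_j$, therefore saturates $I_{J-1},\dots,I_0$ in turn. ∎

We also need to continue a signal beyond the record. The proof is in Appendix B.

**Lemma 9.** *Let $g$ be a kernel with window $h<T$, and let $f\in C_c^\infty(\mathbb R)$ satisfy $g*f=0$ on $(h,T)$. Then there is a real $F\in C^\infty(\mathbb R)$ with $F=f$ on $[0,T]$ and $g*F=0$ on $\mathbb R$.*

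### 3.4. Invariance of the Gramian image

We can now answer the question of the introduction. We use Schwartz's theorem [14]: every nonzero translation-invariant subspace of $C(\mathbb R,\mathbb C)$ that is closed under locally uniform convergence contains a function $e^{\mathrm i\omega t}$ with $\omega\in\mathbb C$.

**Theorem 10.** *Consider a bank of kernels (2) with critical length $T^*$, and let $T>\max_ih_i$.*

*(i) If Assumption 1 holds and $T>T^*$, the bank is faithful. Thus $\operatorname{im}\widetilde\Gamma_L(w)=\operatorname{im}\Gamma_L(w)$ for all $L$ and all $w\in H^{L-1}(0,T)$.*

*(ii) If all kernels are polynomial and $T<T^*$, the bank is not faithful. Every system (1) then has a smooth trajectory $w$ whose input is persistently exciting of every order, but for which $\operatorname{rank}\widetilde\Gamma_L(w)\le n$ for all $L$.*

*Proof.* (i) Suppose there is a nonzero blind signal. Mollify it, decreasing $T$ so slightly that the hypotheses still hold. Lemma 9, applied to $g_1$, gives a nonzero $F\in C^\infty(\mathbb R)$ that is blind on $(0,T)$ and satisfies $g_1*F=0$ on $\mathbb R$.

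Let $M>T$, choose a real $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $(-M,M)$, and put $\varphi=\widehat{\chi F}$. The function $g_i*(\chi F)$ agrees with $g_i*F$ on $(-M+h_i,M)$. For $\omega>0$, its Fourier transform is $a_i(1-\xi_i)\varphi$. By Lemma 7, every $\xi_i$ is a period on $(0,T)$, and $\xi_1$ is a period on $(-M,M)$.

Lemma 8 and rule (E) show that $(-M,M)$ is saturated. By Lemma 7 again, $g_i*F$ is real-analytic on $(-M+h_i,M)$. It vanishes on $(h_i,T)$ and therefore on this whole interval.

Since $M$ is arbitrary, $g_i*F=0$ on $\mathbb R$ for all $i$. By Schwartz's theorem these equations have a common exponential solution, which contradicts Assumption 1. Lemma 2 gives the statement on images.

(ii) Apply the input of Proposition 6 from any initial state. On $(h_i,T)$, the signals $g_i*u$, $g_i*x$ and $g_i*y$ satisfy (1), and $g_i*u=0$. Hence $g_i*y^{(l)}=CA^l(g_i*x)$ there. All vectors $(g_i*W)(t)$ thus lie in one subspace of dimension at most $n$. ∎

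### 3.5. Non-integer parameters

Since $T^*\ge2\min_ih_i$, no polynomial bank is faithful on a record shorter than twice its shortest window. One non-integer exponent can remove this obstruction, so the hypothesis in Theorem 10(ii) cannot be dropped. The mechanism is unique continuation for fractional integrals, which goes back to Riesz [12].

**Proposition 11.** *Let $g_1,g_2,g_3$ have the same window $h$. Suppose that $g_1,g_2$ are polynomial, that $\hat g_1,\hat g_2$ have no common zero, and that $g_3$ has exponent $\alpha\notin\mathbb Z$. Then the bank is faithful for every $T>h$.*

*Proof.* It suffices to show that a smooth blind signal $f$ vanishes when $h<T<2h$. By Lemma 5, applied to the pair $g_1,g_2$, their gains differ. Hence $Q=\tilde a_1\tilde b_2-\tilde a_2\tilde b_1\neq0$.

By (4), $\tilde a_i(\partial)f(t)=\tilde b_i(\partial)f(t-h)$ on $(h,T)$ for $i=1,2$. Elimination shows that the blind signal $v=Q(\partial)f$ on $(0,T)$ is supported in $[T-h,h]$.

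Continue $g_3$ holomorphically to $\mathbb C\setminus((-\infty,0]\cup[h,\infty))$ and put
$$\Psi(z)=\int_{T-h}^h g_3(z-\tau)v(\tau)\,\mathrm d\tau .$$
This function is holomorphic on $\mathbb C\setminus((-\infty,h]\cup[T,\infty))$ and vanishes on $(h,T)$. Therefore $\Psi=0$. Its jump across the real axis at $t<T$ is
$$0=2\mathrm i\sin(\pi\alpha)\int_t^\infty(\tau-t)^\alpha(h+\tau-t)^\beta P(t-\tau)\,v(\tau)\,\mathrm d\tau .$$
For $t\ge T$ the integral vanishes trivially. It is the convolution of $v$ with a nonzero kernel of polynomial growth supported on a half-line. Taking Laplace transforms gives $v=0$.

Thus $f$ is the restriction of an exponential polynomial $F$. By analyticity, $g_1*F=g_2*F=0$ on $\mathbb R$. Schwartz's theorem gives $F=0$. ∎

## 4. Examples and an application

We first verify Assumption 1 for common parameter choices. Then we evaluate $T^*$ for symmetric kernels and pass to ball averages.

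### 4.1. Commensurable windows

In implementations, all windows are multiples of the sampling period. For kernels with constant $P$, which correspond to expansion order zero, Assumption 1 is then often automatic. The proof is in Appendix C.

**Lemma 12.** *Let $g_i(t)=t^{\alpha_i}(h_i-t)^{\beta_i}$, $i=1,2$, be polynomial kernels with $h_1/h_2\in\mathbb Q$. Suppose that either $\alpha_1+\beta_1\ne\alpha_2+\beta_2$, or $(\alpha_1,\beta_1)=(\alpha_2,\beta_2)\ne(0,0)$ and $h_1\ne h_2$. Then $\hat g_1$ and $\hat g_2$ have no common zero.*

The differentiator used in [10] has $\alpha=\beta=8$ and constant $P$. Add one with $\alpha=\beta=9$ and the same window $h$. The resulting bank is faithful for $T>2h$ and not for $T<2h$. Adding a third with $\alpha=\beta=17/2$ makes it faithful for every $T>h$.

### 4.2. Symmetric kernels

For a tuple of positive numbers, repeatedly subtract a smallest entry $\mu_j$ from all other entries, keeping repeated entries. Let $\Theta$ denote the resulting value of (6). It is homogeneous of degree one. The next lemma is proved in Appendix C.

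**Lemma 13.** *Let $g_i(t)=(t(h_i-t))^\alpha$ with a common real $\alpha>0$ and distinct windows. Then $T^*=\Theta(h_1,\dots,h_k)$. The zeros of $\hat g_i$ are the nonzero zeros of $J_{\alpha+1/2}(h_i\omega/2)$, which are real.*

**Proposition 14.** *Let $0<h_1<\dots<h_k$ and $k\ge2$. Then $2h_1\le\Theta\le h_1+h_2$, and $\Theta=h_1+h_2$ for $k=2$. If $k=3$ and $h_3\le h_1+h_2$, then*
$$\Theta\ge\tfrac12(h_1+h_2+h_3),$$
*with equality if and only if every triple produced by the algorithm satisfies the weak triangle inequality.*

*Proof.* The term $j=0$ of (6) is $2h_1$. At stage $j$, the sum of the two smallest entries is at least $2\mu_j$, and the next step lowers it by at least $\mu_j$. This gives the upper bound, and hence $\mu_j\to0$.

After a strict decrease of the minimum, the former minimum is still an entry. Therefore the two smallest entries either coincide at a positive value at some stage, or both tend to zero.

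For $k=2$, the $j$th term of (6) is $h_1+h_2$ minus the difference of the two entries. Either alternative gives equality.

For $k=3$, let $S_j$ be the sum of the entries at stage $j$. Since $S_{j+1}=S_j-2\mu_j$,
$$\Theta-\tfrac12S_0=\tfrac12\sup_j\,(4\mu_j-S_j).$$
If stage $j$ satisfies the triangle inequality, then stage $j+1$ does so exactly when $4\mu_j\le S_j$. A failure thus makes the supremum positive. Without a failure, all terms are nonpositive. In that case a tie gives $S_j\le4\mu_j$, and the other alternative gives $S_j\to0$. So the supremum is zero. ∎

In the coordinates $S_0/2-h_i$, each step subtracts the two smaller coordinates from the largest. The equality case is the set of triples that stay nonnegative forever. Up to scaling, this is the *Rauzy gasket* [1], a planar fractal of Hausdorff dimension less than two [2].

As an example, take $\alpha=8$ and extend the window of $84$ sampling periods from [10] to the bank $(84,130,155)$. Assumption 1 holds by Lemma 12.

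| $j$ | entries | term in (6) | $j$ | entries | term in (6) |
|---|---|---|---|---|---|
| 0 | 84, 130, 155 | 168 | 5 | 4, 5, 8 | 184 |
| 1 | 46, 71, 84 | 176 | 6 | 1, 4, 4 | 182 |
| 2 | 25, 38, 46 | 180 | 7 | 1, 3, 3 | 183 |
| 3 | 13, 21, 25 | 181 | 8 | 1, 2, 2 | 184 |
| 4 | 8, 12, 13 | 184 | 9 | 1, 1, 1 | 185 |

All later minima are zero, so $T^*=185$. The best pair among these three differentiators has critical length $214$.

### 4.3. A local theorem for several radii

The symmetric kernels with $\alpha=(d-1)/2$ are the one-dimensional projections of balls in $\mathbb R^d$. This transfers Theorem 10 to integral geometry. Let $B_R$ be the open ball of radius $R$ about the origin.

**Theorem 15.** *Let $d,k\ge2$ and $0<r_1<\dots<r_k<R$. Let $V$ be the space of all $f\in L^1_{\rm loc}(B_R)$ whose integral vanishes over every closed ball in $B_R$ with radius in $\{r_1,\dots,r_k\}$.*

*(i) If $R>\Theta(r_1,\dots,r_k)$ and the functions $J_{d/2}(r_iz)$ have no common positive zero, then $V=\{0\}$.*

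*(ii) If $d$ is odd and $R<\Theta(r_1,\dots,r_k)$, then $V$ contains a nonzero smooth function.*

*Proof.* The reduction to one dimension is classical. For smooth even $u$, put
$$\mathcal Ru(x)=\int_{|e|=1}u(x\cdot e)\,\mathrm de,\qquad \psi_r(t)=(r^2-t^2)_+^{(d-1)/2}.$$
For $x\ne0$, $\mathcal Ru(x)$ is a positive multiple of $\int_0^{|x|}u(t)(|x|^2-t^2)^{(d-3)/2}\,\mathrm dt$. By uniqueness for Abel's equation, $\mathcal Ru$ vanishes on $B_r$ if and only if $u$ vanishes on $(-r,r)$.

By Fubini's theorem, the integral of $\mathcal Ru$ over the ball of radius $r$ about $x$ is a positive constant times $\mathcal R(\psi_r*u)(x)$. Hence $\mathcal Ru\in V$ if and only if
$$\psi_{r_i}*u=0\quad\text{on }(-R+r_i,R-r_i)\quad\text{for all }i. \tag{9}$$
After a shift, (9) says that $u$ is blind for the bank of Lemma 13 with $\alpha=(d-1)/2$, $h_i=2r_i$ and $T=2R$.

(ii) Here the kernels are polynomial. Proposition 6 gives a smooth solution of (9) that is nonzero on $(-R,R)$. Its even part and the derivative of its odd part are even solutions, and one of them is nonzero. Apply $\mathcal R$ to that one.

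(i) Suppose $0\ne f\in V$. After mollifying and slightly decreasing $R$, we may assume that $f$ is smooth near $\overline{B_R}$. All its partial derivatives and their rotational averages lie in $V$.

One of these averages is nonzero, by an argument of Helgason [7]. Let $Z$ be the space of smooth functions on $B_R$ whose derivatives of all orders, including order zero, integrate to zero over every sphere centred at the origin. The divergence theorem and the product rule show that $Z$ is invariant under multiplication by coordinates. Its elements are thus orthogonal to all polynomials on every such sphere, so $Z=\{0\}$.

We may therefore take $f$ radial, and compactly supported after a cutoff outside $\overline{B_R}$. Fourier inversion in polar coordinates gives $f=\mathcal Ru$ with $u$ smooth and even. Then $u$ satisfies (9) and is nonzero on $(-R,R)$. This contradicts Theorem 10(i) and Lemma 13. ∎

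For $k=2$, the bound is the known one, $r_1+r_2$. For the radii $4,6,7$, the algorithm gives $\Theta=9$, whereas the best pair needs $10$. By Lemma 12, the condition on zeros holds for these radii in odd dimensions. The threshold is therefore exactly $9$ in every odd dimension $d\ge3$.

## 5. Conclusion and outlook

On a finite record, preserving the image of the data Gramian for all data requires several algebraic differentiators without a common zero. Records longer than the windows and the critical length (6) then suffice, and for integer parameters this length cannot be lowered.

Three questions remain open. We make no claim at $T=T^*$. For non-integer parameters, which include ball averages in even dimensions, we have shown only that (6) is sufficient. Finally, the results concern exact data. Bounds for noisy data would require quantitative versions, which the analytic continuation used here does not provide.

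## Appendix A. Gains and regular points

*Proof of Lemma 4.* Consider finite sums $K$ of functions $\tau^{\lambda-1}\phi(\tau)$. Here $\lambda>0$, and $\phi$ is holomorphic and polynomially bounded on a set $\{|\tau|<\varepsilon\}\cup\{|\arg\tau|<\pi/3\}$. This class contains the polynomials, $g(-\mathrm i\tau)$ and $g(h-\mathrm i\tau)$.

The convolution of two such terms on $(0,\infty)$ is
$$\tau^{\lambda_1+\lambda_2-1}\int_0^1v^{\lambda_1-1}(1-v)^{\lambda_2-1}\phi_1(v\tau)\,\phi_2((1-v)\tau)\,\mathrm dv .$$
It belongs to the class because the domain is star-shaped. The Laplace transforms therefore form an integral domain of holomorphic functions on $\operatorname{Re}\omega>0$. Let $\mathbb K$ be its quotient field.

A nonzero $K$ has a nonzero convergent expansion in real powers of $\tau$ near zero. Hence $K(\tau)=c\,\tau^{\lambda-1}(1+o(1))$ as $\tau\to0$ in the sector, with $c\neq0$ and $\lambda>0$.

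For $\pm\operatorname{Im}\omega\ge0$, rotate the path of the Laplace integral to $\arg\tau=\mp\pi/4$. On this ray, $\operatorname{Re}(\omega\tau)\ge|\omega\tau|/\sqrt2$. Rescaling by $|\omega|$ and dominated convergence show that the transform is $c'\omega^{-\lambda}(1+o(1))$ with $c'\ne0$, uniformly in the half-plane. Taking quotients proves the lemma. ∎

*Proof of Lemma 7.* (a) Multiplication by $e^{-\mathrm i\omega h}$ replaces $\Phi(z)$ by $\Phi(z-h)$. It remains to treat multiplication by $\sigma\in\mathbb K$.

By Lemma 4, there are $R_0>0$ and $N\in\mathbb N$ such that $\omega^{-N}\sigma$ is holomorphic and $O(|\omega|^{-2})$ on $\operatorname{Re}\omega\ge R_0$. By Laplace inversion, it is the transform of a continuous function $K$ with $|K(\tau)|\le Ce^{R_0\tau}$. Take $R>R_0$ in (8). Fubini's theorem gives
$$\int_R^\infty\omega^{-N}\sigma(\omega)\varphi(\omega)e^{\mathrm i\omega z}\,\mathrm d\omega=\int_0^\infty K(\tau)\,\Phi(z+\mathrm i\tau)\,\mathrm d\tau .$$
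If $\varphi$ is regular at $t$, then $\Phi$ is holomorphic on a half-strip $|\operatorname{Re}z-t|<\varepsilon$, $\operatorname{Im}z>-\varepsilon$. Moreover, $\Phi(z)=O(e^{-R\operatorname{Im}z})$ as $\operatorname{Im}z\to\infty$. The right-hand side is thus holomorphic on the half-strip. Differentiating $N$ times shows that $\sigma\varphi$ is regular at $t$.

(b) For $\varphi=\hat v$ and $R=0$, we have $\Phi(z)=\mathrm i\int v(\tau)(z-\tau)^{-1}\,\mathrm d\tau$, which is holomorphic off the support of $v$. Also, $\Phi$ is continuous up to the real axis, where Fourier inversion gives $v=\pi^{-1}\operatorname{Re}\Phi$. These two formulas prove the two statements. ∎

## Appendix B. Continuation of blind signals

*Proof of Lemma 9.* We first show that $g$ has a real convolution inverse $E_+$ supported in $[0,\infty)$.

Choose an integer $N>\alpha+1$. Near zero, $t_+^{N-\alpha-2}*g=t_+^{N-1}\phi(t)$ with $\phi$ smooth and $\phi(0)\ne0$. Hence
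$$\partial^N\big(t_+^{N-\alpha-2}*g\big)=c\,(\delta_0-K_1-K_2),\qquad c\ne0 .$$
Here $K_1$ is supported in $[0,\infty)$ with $\|K_1\|_{L^1}<1$, and $K_2$ is a distribution supported in $[\varepsilon,\infty)$ for some $\varepsilon>0$.

A Neumann series inverts $\delta_0-K_1$. A second, locally finite Neumann series inverts $\delta_0-(\delta_0-K_1)^{-1}*K_2$. This yields $E_+$. The same argument for $g(h-\cdot)$, followed by a reflection and a shift, yields an inverse $E_-$ of $g$ supported in $(-\infty,-h]$.

Write $g*f=v_-+v_+$ with test functions $v_-$ and $v_+$ supported in $(-\infty,h]$ and $[T,\infty)$, respectively. Then
$$F=f-E_-*v_--E_+*v_+$$
is smooth, agrees with $f$ on $[0,T]$, and satisfies $g*F=0$. ∎

## Appendix C. Common zeros and independent gains

*Proof of Lemma 12.* The argument follows the pattern of Siegel's proof of Bourget's hypothesis on common zeros of Bessel functions. Rescale time so that $h_1,h_2$ are integers.

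For either kernel, take $\kappa=\alpha+\beta+1$ and write $G(s)=\hat g(\omega)$ with $s=\mathrm i\omega$. Then
$$s^\kappa G(s)=\tilde a(s)-\tilde b(s)e^{-sh}.$$
The polynomials $\tilde a,\tilde b\in\mathbb Z[s]$ have degrees $\beta$ and $\alpha$, and $\tilde a(0)=(-1)^\beta(\kappa-1)!\ne0$. This is Hermite's formula for the Padé approximants of the exponential.

The two polynomials are coprime. Otherwise, division by a common linear factor would give a nonzero exponential polynomial that vanishes to order $\kappa$ at zero and solves a constant-coefficient differential equation of order at most $\kappa-1$.

Since $G(0)=h^\kappa\alpha!\,\beta!/\kappa!$, we have
$$\xi=1-c\,(hs)^\kappa+O(s^{\kappa+1}),$$
where $c\ne0$ depends only on $(\alpha,\beta)$. Under either hypothesis, comparison of these expansions gives $\xi_1^{h_2}\ne\xi_2^{h_1}$. Thus $\rho_1^{h_2}\ne\rho_2^{h_1}$ in $\mathbb Q(s)$.

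Let $s_0$ be a common zero of $G_1$ and $G_2$. Then $s_0\ne0$, and coprimality gives $e^{s_0h_i}=\rho_i(s_0)$. Hence $\rho_1(s_0)^{h_2}=\rho_2(s_0)^{h_1}$, so $s_0$ is algebraic. Then $e^{s_0h_1}$ is algebraic too. This contradicts the Hermite–Lindemann theorem, by which $e^z$ is transcendental for algebraic $z\neq0$. ∎

*Proof of Lemma 13.* Put $\nu=\alpha+\frac12$ and $z=h_i\omega/2$. Poisson's integral shows that $\hat g_i$ is a nonzero constant times $e^{-\mathrm iz}z^{-\nu}J_\nu(z)$, which gives the zeros. Hankel's integrals [19, §6.12] give, for $\omega>0$,
$$\xi_i=-H^{(2)}_\nu(z)/H^{(1)}_\nu(z)=-e^{-2\mathrm i\theta_\nu(z)},$$
where $\theta_\nu$ is the Bessel phase. By [9, §10.18], as $z\to\infty$,
$$\frac1{\theta_\nu'(z)}\sim\sum_{l\ge0}\frac{(2l-1)!!}{(2l)!!}\,\frac{\prod_{j=1}^l\big(4\nu^2-(2j-1)^2\big)}{(2z)^{2l}} .$$
Since $\nu>\frac12$, this series is either divergent or a nonconstant polynomial in $z^{-2}$. In both cases, its reciprocal has infinitely many nonzero coefficients.

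A relation $\prod_i\xi_i^{n_i}=1$ with integers $n_i$ gives $\sum_in_ih_i\theta_\nu'(h_i\omega/2)=0$. Hence $\sum_in_ih_i^{1-2l}=0$ for infinitely many $l$. As the windows are distinct, all $n_i$ vanish.

Thus $\xi_1,\dots,\xi_k$ form a basis of the free abelian group $\Lambda$. Step (5) maps bases to bases, so no two elements ever merge. The lengths therefore follow the algorithm that defines $\Theta$. ∎
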